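# The Value and Complexity of Mutual Observation in Multi-Agent Minimal-Capacity Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much resource capacity a team of agents saves by watching each other and dividing its targets during the mission. The agents move independently in a consumption Markov decision process without zero-consumption cycles. The targets are reload states and must all be visited infinitely often almost surely, and every agent must stay able to return to its initial state. Cubuktepe, Blahoudek, and Topcu compute in polynomial time the least capacity for an allocation that is fixed in advance. We show that this capacity is at most twice the optimum under any pattern of observation, and that the factor two is attained. No algorithm guarantees a better factor: for three targets and three agents on a path, each seeing only its own and its neighbors' states, it is undecidable whether the optimal capacity is 1 or 2. We then classify every class of undirected observation graphs that is closed under induced subgraphs. With the capacity given in unary, the planning problem is in P, NP-complete, EXPTIME-complete, or undecidable.

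## I. Introduction

Consider battery-powered vehicles that patrol a set of locations in an ocean with uncertain currents. A planner can tell each vehicle before launch which locations it is responsible for. Cubuktepe, Blahoudek, and Topcu [1] model this task by consumption Markov decision processes (MDPs), and find in polynomial time the allocation that needs the smallest battery.

The mission, however, only asks that each location is patrolled by *some* vehicle. One vehicle could drift with the current, and another could watch where it ends up and take over the rest. This raises two questions. How much capacity does a fixed allocation waste? Can a planner recover it?

**Our contribution.** We add to the routing problem of [1] an undirected *observation graph* $H$, in which each agent sees the states of its neighbors. As in [1], strategies are deterministic, targets are reload states, and each agent must remain able to return to its initial state. As in [2], every cycle consumes some resource. Under these assumptions we prove three results.

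First, a fixed allocation needs at most twice the optimal capacity, whatever $H$ is (Theorem 1). Two agents attain this factor. If all initial states are reload states, observation saves nothing.

Second, the algorithm of [1] has the best approximation factor among all algorithms, regardless of running time. With three agents on a path and three targets, it is undecidable whether the optimal capacity is 1 or 2 (Theorem 3). With two agents the problem is decidable.

Third, we classify all classes of observation graphs that are closed under induced subgraphs (Theorem 7). The first applicable row gives the complexity of deciding whether a capacity, given in unary, suffices.

| The class contains | Complexity |
|---|---|
| the path on three vertices | undecidable |
| all complete graphs | EXPTIME-complete |
| all disjoint unions of edges | NP-complete |
| none of the above | in P |

Each lower bound applies to approximation within any factor below two.

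**Related work.** Blahoudek et al. [2] solve almost-sure Büchi objectives for one agent in a consumption MDP in polynomial time. The multi-agent algorithms of [1] build on this and consider only fixed allocations.

Two recent papers are close in motivation. In the coverage games of Kupferman and Shenwald [3], each of several Büchi objectives must be met by some agent against an adversary. The objectives cannot always be divided in advance, and the problem is PSPACE-complete. Their agents do not observe each other and have no resources. Jonáš et al. [4] minimize the expected time until some agent reaches a target in an MDP. They show that the coordinated problem is PSPACE-hard and that the benefit of coordination is unbounded. For capacity, we find that the benefit is bounded.

Finite-horizon decentralized MDPs are NEXP-complete [5]. Independence between the agents lowers this complexity [6], and small relaxations of independence restore it [7]. Distributed synthesis is undecidable [8], [9], and its decidable architectures are those without information forks [10]. Our boundary is different, since the edgeless graph gives the agents incomparable information and is the easiest case.

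We borrow two standard ideas. One is to ask two isolated players about neighboring cells of a tiling, as in [5]. The other is to use one process per tape cell, as in [11]. Such reductions normally let the environment or the specification compare the players' answers. Here the dynamics are independent and the objective is only to occupy all targets. Our main technical step is to enforce the comparison in this setting.

**Organization and outline of the techniques.** Sections II and III give the definitions and the problems. Section IV proves the factor two by letting each agent repeatedly simulate the team. It then shows that the risk of two agents ending in the same target can enforce arbitrary pairwise constraints between them. Section V derives the lower bounds, gives an algorithm for the decidable cases, and completes the classification.

## II. Preliminaries

### A. Consumption Markov Decision Processes

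**Definition 1 (Consumption MDP).** A consumption MDP $\mathcal M=(S,A,\Delta,\gamma,R)$ has finite sets $S$ of states and $A$ of actions, transition probabilities $\Delta(s,a,s')$, a consumption function $\gamma\colon S\times A\to\mathbb N$, and reload states $R\subseteq S$. It is *decreasing* if every cycle has positive total consumption.

Fix a capacity $c\in\mathbb N$. A *configuration* is a pair $(s,\ell)$ with a resource level $\ell\in\{0,\dots,c\}$, where $\ell=c$ if $s\in R$. An action $a$ is *enabled* in $(s,\ell)$ if $\gamma(s,a)\le\ell$. With probability $\Delta(s,a,s')$ it leads to $(s',c)$ if $s'\in R$, and to $(s',\ell-\gamma(s,a))$ otherwise. This defines an ordinary finite MDP $\mathcal M_c$.

Strategies are deterministic and may depend on the whole history. A strategy is *safe* from a configuration $x$ if it only ever plays enabled actions. We write $x\leadsto_c s$ if some strategy is safe from $x$ and reaches the state $s$ almost surely.

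In constructions we list the available actions of each state. Every other action is a copy of an available one.

### B. End Components

An *end component* of a finite MDP is a nonempty, strongly connected set of state-action pairs whose states include all successors of its pairs. We use three standard facts [12], [13].

- **(E1)** Under any strategy, the state-action pairs used infinitely often almost surely form an end component.
- **(E2)** The maximal end components are disjoint and computable in polynomial time. From any state of one, some strategy stays inside it and almost surely visits all its states infinitely often.
- **(E3)** Given a set of allowed states and sets $X_1,\dots,X_k$, one can decide in polynomial time whether some strategy stays in allowed states forever and almost surely visits every $X_i$ infinitely often. The same holds for almost surely reaching $X_1$.

States without an enabled action never count as allowed.

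### C. Observation Graphs and Plans

Agents $1,\dots,m$ have distinct initial states $i_1,\dots,i_m$. An *observation graph* $H$ is an undirected graph on the agents.

A *plan* consists of a set $D$ of deployed agents and a strategy $\sigma_j$ for each $j\in D$. The strategy $\sigma_j$ chooses an action from the past and present states of agent $j$ and of its deployed neighbors. There are no other messages. All deployed agents move simultaneously, and their random transitions are independent. A joint history is *possible* if it has positive probability under the plan.

If a connected component of $H$ is a clique, its agents can recompute each other's actions and resource levels. They can therefore act exactly as a central controller would.

## III. Problem Statement

Let $T$ be a nonempty set of targets that contains no initial state.

**Remark 1.** Throughout, $\mathcal M$ is decreasing and $T\subseteq R$. Initial states need not be reload states.

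A plan is *feasible with capacity $c$* if the following hold when each deployed agent $j$ starts in $(i_j,c)$.

- **(C1)** Along possible histories, the agents play only enabled actions.
- **(C2)** If a possible history leaves agent $j$ in configuration $x$, then $x\leadsto_c i_j$.
- **(C3)** Almost surely, each target is visited infinitely often by some agent.

Condition (C2) formalizes the requirement in [1] that an agent can return on request. A feasible plan stays feasible when the capacity grows.

**Problem 1 (Routing with a fixed allocation).** Find the least capacity $\mathrm{Cap}_{\rm fix}$ of a feasible plan in which each agent observes only itself, and each target has an owner that almost surely visits it infinitely often.

This is Problem 2 of [1], where it is solved in polynomial time [1, Theorems 2 and 4, Remark 2].

**Problem 2 (Routing with observation).** Given also an observation graph $H$, find the least capacity $\mathrm{Cap}(H)$ of a feasible plan.

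Either value is $\infty$ if no such plan exists. Both are at least 1, because $\mathcal M$ is decreasing.

## IV. Approach

We first compare the two problems. We then introduce two auxiliary problems without resources, from which all our lower bounds follow.

### A. Comparison with Fixed Allocations

**Theorem 1.** Let $\mathcal M$ be decreasing and $T\subseteq R$. For every observation graph $H$,
$$\mathrm{Cap}(H)\le \mathrm{Cap}_{\rm fix}\le 2\,\mathrm{Cap}(H).$$
If all initial states are reload states, or if $H$ has no edges, then $\mathrm{Cap}(H)=\mathrm{Cap}_{\rm fix}$.

*Proof.* The first inequality holds because agents may ignore their neighbors. For the second, take a plan that is feasible with capacity $c$. For each target $t$, choose a possible history $h_t$ that ends with some agent in $t$, and make that agent the owner of $t$. We deploy only the owners and give them capacity $2c$.

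**The strategy of an owner.** Agent $j$ cycles through its targets and performs one *trial* for each. A trial for $t$ starts in $i_j$ with level at least $c$ and has two stages.

In the first stage, the agent maintains an imagined joint history and plays $\sigma_j$ on it. Its own component is its actual trajectory since the trial began. After each step it extends the other components according to $h_t$, if this yields a prefix of $h_t$. Otherwise it extends them by any successors that are possible under the other agents' strategies. Since transitions are independent, the imagined history is always possible in the original plan.

The first stage ends once the imagined history is at least as long as $h_t$ and the agent is in a reload state $r$. This takes a bounded number of steps, by (C1) and because $\mathcal M$ is decreasing.

By (C2) we have $(r,c)\leadsto_c i_j$. In the second stage, the agent follows a witness strategy until it reaches $i_j$.

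**The new plan is feasible.** In the first stage, the actual level is at least the level in the imagined history. The second stage starts in a reload state, so there the actual level exceeds the level under capacity $c$ by exactly $c$. Hence (C1) holds, and the trial almost surely ends in $i_j$ with level at least $c$.

Whatever happened earlier, a trial for $t$ visits $t$ with probability at least that of $h_t$. So the owner almost surely visits $t$ infinitely often. It also almost surely visits $i_j$ infinitely often, so the continuation of its own strategy witnesses (C2).

**The cases of equality.** If all initial states are reload states, each trial starts fully loaded, and the same strategies work with capacity $c$.

If $H$ has no edges, the trajectories are independent. The probability that no agent visits $t$ infinitely often is then a product over the agents. One factor must be zero, and that agent is an owner of $t$. ∎

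### B. Reduction from Docking

**Problem 3 (Docking).** We are given an ordinary finite MDP $\mathcal N$, a set $T$ of $m$ absorbing targets, start states $s_1,\dots,s_m$ of $m$ agents, and an observation graph $H$. Each target is reachable by a path from some start state. Decide whether there are strategies, observing as in Section II-C, under which almost surely every target is eventually occupied. If so, the instance is *solvable*.

A *collision* occurs when two agents are in the same target. There are as many agents as targets, so under a solution no possible history contains a collision.

**Lemma 1.** From a docking instance one can construct in polynomial time an instance of Problem 2 with the same $T$ and $H$, and with consumptions in $\{0,1\}$, such that $\mathrm{Cap}(H)=1$ if the docking instance is solvable and $\mathrm{Cap}(H)=2$ otherwise.

*Proof.* For each agent $j$, add to $\mathcal N$ an initial state $i_j$ and a state $g_j$, with the following actions.

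- In $i_j$, *launch* leads to $s_j$ and *park* leads to $g_j$.
- In $g_j$, the only action leads to $i_j$.
- In each state of $\mathcal N$, a new action *recall$_j$* leads to $i_j$.

Parking consumes 0 and every other action consumes 1. All states except $i_1,\dots,i_m$ are reload states. This consumption MDP is decreasing.

**Capacity 2 always suffices.** Give each target to an agent $j$ that has a path to it from $s_j$. The agent cycles through its targets. For each, it launches, follows the path until it arrives or chance deviates from it, and plays recall$_j$. It returns with level 1, which is enough to launch again.

**A solution gives capacity 1.** All agents launch and follow the solution. Condition (C2) holds because agent $j$ can play recall$_j$ and then alternate safely between $i_j$ and $g_j$.

**Capacity 1 gives a solution.** An agent that is in an initial state after time 0 has level 0 and cannot launch. So an agent that ever parks or is recalled never visits a target again. Any other agent visits at most one target, because targets are absorbing in $\mathcal N$. Since $|T|=m$, condition (C3) forces all agents to be deployed, to launch, and to remain in $\mathcal N$ along every possible history. Their strategies solve the docking instance. ∎

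Our docking instances use the following states, where $B$ ranges over the two-element subsets of $T$.

- The *drift state* $d_B$ has one action. It stays in $d_B$ with probability $1/2$ and leads to each element of $B$ with probability $1/4$.
- In the *waiting state* $w$, an agent may stay or move to any state $w_B$. In $w_B$ it may stay or move to either element of $B$. An agent that starts in $w$ is called a *reserve*.

**Example 1.** Let $|T|=2$. Agent 1 starts in $d_T$, and agent 2 is a reserve. If the reserve sees agent 1, it waits until agent 1 lands and takes the other target. If it does not, it either never docks or collides with probability $1/2$. By Lemma 1 and the edgeless case of Theorem 1, we get $\mathrm{Cap}(H)=1$ for a single edge $H$, and $\mathrm{Cap}_{\rm fix}=2$. The factor in Theorem 1 is therefore attained.

### C. Reduction from Constraint Systems

A *constraint system* consists of $n\ge2$ processes that move simultaneously and independently. Process $j$ is a finite MDP with an initial state and state set $Q_j$, and these sets are disjoint. The system also specifies:

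- a set $F$ of *forbidden pairs*, each consisting of states of two different processes;
- a set $L\subseteq Q_1\times Q_2$ of *releasing pairs*.

A joint state is forbidden or releasing if it contains a pair of that kind.

**Problem 4 (Constraint avoidance).** Decide whether there are *winning* strategies, under which every possible history that ends in a forbidden state contains a releasing state, possibly its last. In the *central* version, each process sees all processes. In the *local* version, it sees only itself.

We turn a constraint system into a docking instance with $2n-1$ targets, $n-1$ reserves, and $n$ further agents called *workers*.

Worker $j$ simulates each step of process $j$ by a *round* of *slots*. A round has one slot for each element of $L$, then one for each element of $F$, and then one for each number $1,\dots,n$. Suppose that process $j$ is in state $q$.

- In slot $(p,p')\in L$, the worker *has an offer* if $j=1$ and $q=p$. It is *exposed* if $j=2$ and $q\ne p'$.
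- In slot $\{p,p'\}\in F$, it is exposed if $q\in\{p,p'\}$.
- In slot $k\in\{1,\dots,n\}$, it is exposed if $j=k$.

In particular, every worker is exposed at least once per round.

Each slot has four phases $0,1,2,3$. The state of a worker records $q$, the slot, and the phase. It starts with the initial state of its process, in phase 0 of the first slot.

A worker can always *continue* to the next phase, where phase 3 is followed by phase 0 of the next slot. To continue at the end of a round, it chooses an action of its process, and $q$ is updated accordingly. Three rules complete the construction.

1. If a worker has an offer, a uniformly random target is drawn as it enters phase 2. This target is stored in its state until the slot ends. In phase 3 the worker may *accept* by moving to that target.
2. If an exposed worker continues from phase 3, then with probability $1/2$ it instead *falls* to a uniformly random target.
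3. In phase 1, and in phase 3 if it is not exposed, a worker may *leave* by moving to any drift state.

A worker is *running* if it has not accepted, fallen, or left. The construction takes polynomial time.

Intuitively, a worker cannot leave early, since it might drift onto the target where another worker later falls. So all workers must keep simulating, and no two may be exposed together.

**Theorem 2.** The docking instance has the following properties.

1. If $H$ is complete, it is solvable if and only if the constraint system has winning central strategies.
2. If $n=2$ and $H$ is the path with the reserve between the two workers, it is solvable if and only if the constraint system has winning local strategies.

*Proof.* While all workers are running, call a slot *open* if worker 1 has an offer and no worker is exposed. Call it *blocked* if two workers are exposed. A round has an open slot exactly when its joint state is releasing, and a blocked slot exactly when that state is forbidden. Within a round, open slots precede blocked ones.

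**Winning strategies give a solution.** The workers continue and follow the winning strategies, and the reserves stay in $w$, until one of two events occurs:

- a worker has just fallen to a target $t$, so the others are in phase 0;
- an open slot reaches phase 2, with offered target $t$.

No blocked slot precedes the first open one, so at most one worker falls. Every round brings a fall with probability at least $1/2$, so one of the events occurs almost surely.

Split $T\setminus\{t\}$ into pairs $B_1,\dots,B_{n-1}$ by a fixed rule. In the next step, reserve $k$ moves to $w_{B_k}$, and the running workers advance to phase 1 or 3. In the step after that, worker 1 accepts if the event was an offer. The $n-1$ workers that are not taking $t$ leave for $d_{B_1},\dots,d_{B_{n-1}}$. Rule 3 allows this, because they are in phase 1, or in phase 3 of an open slot. Finally, reserve $k$ waits until the worker in $d_{B_k}$ lands and takes the other element of $B_k$.

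These strategies also work on the path. The reserve sees both workers, so it detects the event and the landing. A worker follows its local strategy until it sees the reserve in some $w_B$. At that moment, worker 1 accepts if its phase is 3. In every other case, a running worker leaves for $d_B$.

For the converse, fix a solution. Call a possible history *regular* if all workers are running at its end and none of its slots, including the current one, is open.

**Claim 1. After a regular history every worker continues, and if the phase is 3, the slot is not blocked.**

Suppose first that the phase is 3 and some worker $k$ is exposed. Worker $k$ can only continue, and it may fall to any target. If another worker is exposed, accepts, or leaves, then that worker reaches some target $t$ within two steps with positive probability. Worker $k$ may fall to the same $t$. Collisions are impossible, so the claim holds in this case.

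In the remaining case, no worker can fall in the next step. No worker can accept either, since an offer in phase 3 with nobody exposed would make the slot open.

Suppose that worker $j$ leaves for $d_B$, and fix $t\in B$. No offered target is stored at this moment: the phase is 1, or it is 3 in a slot without an offer. Extend the history by outcomes in which drifting workers stay where they are and every offered target is $t$. Every running worker is exposed in each round, so within two rounds one of the following occurs.

- All $n$ workers are drifting. Their pairs cannot be disjoint, because $|T|=2n-1$. Two of them may then land on the same target.
- Some worker accepts. It is then in $t$, where worker $j$ may also land.
- Some running worker is exposed in phase 3. It may fall to $t$, where worker $j$ may also land.

Each case makes a collision possible. This proves Claim 1.

**Claim 2. If $n=2$, the reserve stays in $w$ along every regular history.**

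Otherwise some regular history ends with the reserve in a state $w_B$. The reserve can no longer reach the target $t\in T\setminus B$.

If an offered target is stored at this moment, the history stays regular up to phase 3 of the current slot. By Claim 1, that offer is not accepted.

Now extend the history by outcomes in which every new offer differs from $t$, exposed workers fall to targets other than $t$, and drifting workers land at once on targets other than $t$. After finitely many steps both workers are absorbed outside $t$. So with positive probability $t$ is never occupied. This contradiction proves Claim 2.

**A solution gives winning strategies.** Fix a target $t^*$. For a history $\eta$ of the constraint system, define its *expansion* as the following joint history. The workers simulate the states of $\eta$, always continue, and never fall. Every offered target is $t^*$, and the reserves follow the solution. The expansion stops in the last phase of the round for the last state of $\eta$.

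In the central version, process $j$ plays after $\eta$ the process action that worker $j$ chooses at the end of the expansion. In the local version, it plays the action that worker $j$ chooses on seeing its own part of the expansion and a reserve that stays in $w$. This depends only on the history of process $j$. If the worker chooses no process action, the process plays arbitrarily.

Let $\eta$ be possible under these strategies and contain no releasing state. Then its expansion is regular, by induction on the number of steps. Indeed, no slot is open, and the workers continue by Claim 1. At the end of each round they choose the same actions as the processes, which in the local version follows from Claim 2. All prescribed outcomes thus have positive probability.

By Claim 1, the expansion has no blocked slot. Hence $\eta$ does not end in a forbidden state. ∎

## V. Solving the Problem for Each Class of Graphs

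### A. Three Agents on a Path

**Theorem 3.** Let $H$ be the path on three vertices. For instances with three targets, consumptions in $\{0,1\}$, and $\mathrm{Cap}(H)\in\{1,2\}$, it is undecidable whether $\mathrm{Cap}(H)=1$.

*Proof.* By Lemma 1 and Theorem 2, it suffices to show that local constraint avoidance is undecidable for two processes.

A domino system is a finite nonempty set $\Theta$ of tiles with relations $\mathrm{Hor},\mathrm{Ver}\subseteq\Theta^2$. A tiling of a region in $\mathbb Z^2$ is a map $f$ from the region to $\Theta$ such that
$$(f(x,y),f(x+1,y))\in\mathrm{Hor},\qquad (f(x,y),f(x,y+1))\in\mathrm{Ver}$$
whenever the points involved lie in the region. It is undecidable whether $\mathbb Z^2$ has a tiling [14]. The region $\Omega=\{(x,y):1\le x<y\}$ contains arbitrarily large squares. By König's lemma, it has a tiling if and only if $\mathbb Z^2$ does.

**The processes.** Process $j\in\{1,2\}$ has a counter $\kappa_j(\tau)$ at time $\tau$, with $\kappa_j(-1)=\kappa_j(0)=0$. While the counter is below 2, each step increases it by one with probability $1/2$. Let $x_j<y_j$ be the times at which it reaches 1 and 2.

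The only choice of the process comes at time $y_j$. It picks a tile $\theta_j$, which it stores from the next step on. Its state at time $\tau$ records $\tau \bmod 3$, $\kappa_j(\tau-1)$, and $\kappa_j(\tau)$. It also records $x_j\bmod 3$, $y_j\bmod 3$, and $\theta_j$ once these are determined. There are finitely many states.

**The pairs.** A pair of states is releasing if
$$\kappa_1(\tau-1)>\kappa_2(\tau)\quad\text{or}\quad\kappa_2(\tau-1)>\kappa_1(\tau).$$
It is forbidden if both states store a tile and one of the following holds for $v=(x_2-x_1,\;y_2-y_1)\bmod 3$:

- $v=(0,0)$ and $\theta_1\ne\theta_2$;
- $v=(1,0)$ and $(\theta_1,\theta_2)\notin\mathrm{Hor}$;
- $v=(0,1)$ and $(\theta_1,\theta_2)\notin\mathrm{Ver}$.

**Correctness.** Consider a history at whose end both tiles are stored. It contains no releasing state exactly when $|x_1-x_2|\le1$ and $|y_1-y_2|\le1$. In that case $v$ determines the actual differences.

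The history of process $j$ up to time $y_j$ determines the point $(x_j,y_j)$ and is determined by it. So its local strategies are exactly the functions $f_j\colon\Omega\to\Theta$. Every pair of points of $\Omega$ occurs with positive probability. Hence $(f_1,f_2)$ is winning if and only if $f_1=f_2$ and this function is a tiling of $\Omega$. ∎

### B. Complete Graphs

**Theorem 4.** For complete observation graphs and consumptions in $\{0,1\}$, distinguishing $\mathrm{Cap}(H)=1$ from $\mathrm{Cap}(H)=2$ is EXPTIME-hard.

*Proof.* By Lemma 1 and Theorem 2, it suffices to treat central constraint avoidance. Every language in EXPTIME is decided by an alternating Turing machine in polynomial space [15]. We may assume that the machine halts on every branch and has an instruction for every non-halting state and symbol. We use one process for the head, one for each tape cell, and no releasing pairs.

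**The processes.** The state $(b,b')$ of a cell consists of its previous and current symbols. Both initially equal the input content of the cell. In each step the cell freely chooses its next symbol.

The head starts in $(u_0,1)$, where $u_0$ is the initial machine state. In a state $(u,k)$ with $u$ non-halting, it names a symbol $a$. If $u$ is existential, it also chooses an instruction $\delta$ for $(u,a)$. If $u$ is universal, such an instruction is drawn uniformly at random.

The head then passes through $(\delta,k,1)$ and $(\delta,k,2)$ to the machine state and position prescribed by $\delta$, staying in place if it would leave the tape. States $(u,k)$ with $u$ halting are absorbing.

**The pairs.** We forbid:

- $(\delta,k,2)$ with each state of cell $k$ other than $(a,a')$, where $\delta$ reads $a$ and writes $a'$;
- each state $(b,b')$ of cell $k$ with $b\ne b'$, together with each head state not of the form $(\delta,k,2)$;
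- each rejecting head state with each state of cell 1.

**Correctness.** The first two kinds of pairs are avoided exactly when the head names the true symbol, the scanned cell performs the prescribed write, and no other symbol changes. A central controller can always do this, because it sees $\delta$ one step before the write.

The play then follows a computation in which the controller makes the existential choices and every universal choice has positive probability. So the third kind can also be avoided if and only if the machine accepts. ∎

### C. Disjoint Pairs of Agents

**Theorem 5.** For observation graphs that are disjoint unions of edges and consumptions in $\{0,1\}$, distinguishing $\mathrm{Cap}(H)=1$ from $\mathrm{Cap}(H)=2$ is NP-hard.

*Proof.* We reduce from three-dimensional matching [16]. Let $U\subseteq X\times Y\times Z$ for disjoint sets $X,Y,Z$ of equal size. We may assume that every $x\in X$ occurs in a triple.

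Put $T=Y\cup Z$. For each $x\in X$, create two adjacent agents. One is a reserve. The other, a *scout*, must move in its first step to a drift state $d_{\{y,z\}}$ of its choice with $(x,y,z)\in U$.

In a solution the scouts choose disjoint pairs, since otherwise a collision is possible. Their choices therefore form a perfect matching in $U$. Conversely, suppose that the scouts follow a perfect matching. Each reserve moves to $w_B$ for its scout's pair $B$, waits for the landing, and takes the other element. Lemma 1 completes the proof. ∎

### D. An Algorithm for Disjoint Unions of Cliques

Let $H$ be a disjoint union of cliques, which we call *squads*, and fix a capacity $c$. A *class* is a nonempty set of the form $\{t\in T:(t,c)\text{ lies in }C\}$, where $C$ is a maximal end component of $\mathcal M_c$. Classes play the role of the strongly connected components in [1].

A squad $K$ *serves* $X\subseteq T$ if some plan that deploys only agents of $K$ is feasible with capacity $c$ for the target set $X$. Every squad serves the empty set by deploying nobody.

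**Lemma 2.** If $K$ serves $X$, then every target of $X$ lies in a class, at most $|K|$ classes meet $X$, and $K$ serves the union of these classes.

*Proof.* Let $X\ne\emptyset$, and let the plan deploy $D\subseteq K$. It is a strategy in the product MDP $\mathcal M_c^D$. Call a joint configuration *settled* if every agent is in a maximal end component of $\mathcal M_c$, and these components contain $(t,c)$ for all $t\in X$.

By (E1) and (C3), the pairs used infinitely often almost surely form an end component of the product in which every target of $X$ occurs. Its projection to one agent is an end component of $\mathcal M_c$, because successor sets in the product are products. So all its joint configurations are settled. A settled configuration is thus reached almost surely, which gives the first two assertions.

Now modify the plan. At the first settled configuration, which all agents recognize, each agent switches to the strategy of (E2) for its maximal end component. This preserves (C1) and gives (C3) for every class that meets $X$. From anywhere in its component, an agent can safely and almost surely return to the configuration where it switched. That configuration satisfies (C2), so (C2) is preserved as well. ∎

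**Algorithm 1 (Deciding $\mathrm{Cap}(H)\le c$ for disjoint unions of cliques).**

1. Compute the classes. Reject if some target lies in no class.
2. For each squad $K$, list all sets of at most $|K|$ classes whose union $K$ serves.
3. Accept if one listed set can be chosen for each squad so that all classes are covered. Otherwise reject.

**Theorem 6.** If $H$ is a disjoint union of cliques, Algorithm 1 decides whether $\mathrm{Cap}(H)\le c$ in exponential time, even for $c$ in binary. For $c$ in unary, the problem is in NP if the squad size is bounded by a constant, and in P if the number of non-isolated agents is bounded by a constant.

*Proof.* **Correctness.** If the algorithm accepts, the plans of the squads combine to a feasible plan. Conversely, different squads evolve independently under any plan. In a feasible plan, the probability that no squad visits $t$ infinitely often is therefore a product that equals zero. So a single squad almost surely visits $t$ infinitely often. Thus $T$ is a union of sets served by the squads, and Lemma 2 shows that the algorithm accepts.

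**Complexity.** By (E2) and (E3), the classes and the relation $\leadsto_c$ are computable in time polynomial in the size of $\mathcal M_c$. To test whether $K$ serves a set, try each $D\subseteq K$ and apply (E3) to $\mathcal M_c^D$. The allowed joint configurations are the tuples $(x_j)_{j\in D}$ with $x_j\leadsto_c i_j$ for all $j$. If squads have at most $k$ agents, steps 1 and 2 take time $(|\mathcal M|(c+1))^{O(k)}$.

Step 3 has at most $(|T|+1)^m$ choices, which gives the exponential bound. For constant $k$ and unary $c$, steps 1 and 2 take polynomial time, and the choice in step 3 can be guessed.

If only constantly many agents are non-isolated, enumerate the polynomially many choices for their squads. The remaining classes must be assigned to distinct isolated agents that serve them. This is a bipartite matching problem, as in [1]. ∎

### E. The Classification

**Theorem 7.** Let $\mathcal H$ be a class of graphs closed under isomorphism and induced subgraphs. Consider deciding $\mathrm{Cap}(H)\le c$ for decreasing consumption MDPs with $T\subseteq R$, where $c$ is given in unary and $H$ is promised to lie in $\mathcal H$.

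1. If $\mathcal H$ contains the path on three vertices, the problem is undecidable.
2. Otherwise, if $\mathcal H$ contains all complete graphs, it is EXPTIME-complete.
3. Otherwise, if $\mathcal H$ contains all disjoint unions of edges, it is NP-complete.
4. Otherwise, it is in P.

In all cases, $\mathrm{Cap}(H)$ can be approximated within factor two in polynomial time. A factor $\alpha<2$ is achieved by no algorithm in case 1, by no polynomial-time algorithm in case 2, and by no polynomial-time algorithm in case 3 unless P = NP.

*Proof.* Theorems 3, 4, and 5 give the lower bounds.

Outside case 1, no graph in $\mathcal H$ has an induced path on three vertices, so each is a disjoint union of cliques. In cases 3 and 4, some complete graph is missing from $\mathcal H$, which bounds the squad size. In case 4, some disjoint union of edges is also missing, which bounds the number of squads with more than one agent. Theorem 6 now gives the upper bounds.

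By Theorem 1, the value $\mathrm{Cap}_{\rm fix}$ computed in [1] is within factor two. Any value between $\mathrm{Cap}(H)$ and $\alpha\,\mathrm{Cap}(H)$ with $\alpha<2$ distinguishes the optimum 1 from the optimum 2. Case 2 needs no assumption, because P ≠ EXPTIME by the time hierarchy theorem. ∎

### F. Variants of the Problems

**Larger capacities.** The gap does not come from rounding small numbers. Multiplying all consumptions by a positive integer $k$ turns the optima 1 and 2 into $k$ and $2k$.

**Finite-memory strategies.** Theorem 3 remains true if plans must use finite memory. No algorithm separates the domino systems with a periodic tiling from those with no tiling [17]. A periodic tiling gives finite-memory local strategies, and the proof of Theorem 2 turns them into a finite-memory plan with capacity 1. Without a tiling, no plan has capacity 1, and the plan with capacity 2 in Lemma 1 uses finite memory.

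**Dropping the return requirement.** The factor two depends on (C2). Take a docking instance, add initial states that lead only to the start states, make every state a reload state, and let every action consume 1. Without (C2), some capacity suffices exactly when the docking instance is solvable. In Example 1, capacity 1 then suffices with observation, while no capacity suffices for a fixed allocation. For three agents on a path, it becomes undecidable whether any capacity suffices.

## VI. Conclusions and Future Work

For decreasing consumption MDPs with reload targets and a return requirement, fixing the allocation in advance costs at most a factor two in capacity, and this bound is attained. Making the initial states reload states removes the gap. In general, a planner cannot guarantee any smaller factor: doing so is NP-hard for pairs of agents, EXPTIME-hard under central control, and impossible for three agents on a path.

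Two questions remain open here. Our P and NP upper bounds assume a unary capacity, and we do not determine the exact complexity of small squads when the capacity is binary. We also do not classify directed observation graphs. The factor two applies to them, since a central controller can simulate any of their plans.
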